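# A Short Stability Proof for the Average System in Extremum Seeking for the Stefan PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Galvão, Oliveira and Krstic on exponential $\mathcal H_1$ stability of the average closed-loop system in extremum seeking through a one-phase Stefan problem. As in their theorem, the solution is assumed to have an interface that advances monotonically and does not pass the optimizer. The stored energy and the control satisfy a linear ordinary differential equation (ODE), and one $\mathcal L_2$ estimate for the heat flux transfers their decay to the temperature. A weighted energy balance then removes the initial filter state from the bound. No backstepping transformation is needed. The argument applies to classical solutions for every filter pole $c>0$, whereas the original proof is carried out in the limit $c\to\infty$.

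*Keywords:* Extremum Seeking, Stefan Problem, Moving Boundary, Exponential Stability.

## 1. Introduction

Extremum seeking (ES) optimizes an unknown map online by perturbing its input and demodulating its output [2]. It has been extended to inputs that reach the map through a delay [3] or through other partial differential equations (PDEs). Galvão, Oliveira and Krstic [1] treat the case in which the input of the map is the melting front of a Stefan problem. Their main result, [1, Theorem 1], states that the average closed-loop system is exponentially stable in the $\mathcal H_1$ norm, provided that the model validity conditions hold.

The proof in [1] follows the backstepping analysis of Koga, Diagne and Krstic [4]. It maps the plant to a target system, solves kernel equations for the inverse map, and differentiates a three-term Lyapunov functional. It then reweights that functional by an exponential of the interface position and returns to the original variables. The low-pass filter of the controller is eliminated at the start by sending its pole $c$ to infinity.

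The closest result that retains an actuator state is due to Koga and Krstic [5]. They report that the $\mathcal H_1$ analysis of [4] breaks down under actuator dynamics. With a modified transformation they obtain an $\mathcal L_2$ estimate whose right-hand side includes the initial heat flux. Related transformations are used in [6] and, for second-order interface dynamics, in [7]. Without backstepping, Petrus, Bentsman and Thomas [8] prove asymptotic convergence under enthalpy feedback, and Maidi and Corriou [9] obtain exponential $\mathcal L_2$ stability under a geometric control law.

In this paper we prove [1, Theorem 1] without transforming to a target system and with the filter in place. Of the validity conditions, we use only that the interface is nondecreasing and does not pass the optimizer. The main observation is that the flux deviation $u_x(x,t)-u_x(0,t)$ satisfies an $\mathcal L_2$ identity whose moving-boundary terms add up to $\dot s\,(U^2-\dot s^2)$, where $s$ is the interface and $U$ is the control. Because the decay of $U$ is known from an ODE, this term can be integrated directly.

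The individual tools are not new:

- The energy balance of Step 1 underlies [8] and [4], and the resulting second-order ODE appears in [5].
- Biazetto et al. [10] isolate a finite-dimensional subsystem containing the ES filter, for a beam on a fixed domain.
- Differentiating a Dirichlet integral and using the sign of $\dot s$, as in Step 2, is standard for Stefan problems. It is done for the target system in [1, 4].
- Laplace-transform relations like the one in Step 3 are classical and, as we recall, go back to Evans, Isaacson and MacDonald [11].

Our contribution is to combine these tools into a proof of the $\mathcal H_1$ theorem that needs no backstepping. Every identity used in the proof is derived below.

Sections 2 and 3 recall the plant and the ES problem, and Section 4 gives the controller and the average system. Section 5 contains the theorem and its proof. Section 6 covers the unfiltered controller and a sign discrepancy in [1], and Section 7 concludes.

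**Norms and Notations:** Subscripts $x$ and $t$ denote partial derivatives. At time $t$, $\|\cdot\|$ is the norm of $\mathcal L_2(0,s(t))$, and $\|u\|_{\mathcal H_1}^2=\|u\|^2+\|u_x\|^2$. If $0<s\le s^*$, then $\int_0^s|f|\,dx\le\sqrt{s^*}\,\|f\|$ by Cauchy–Schwarz. If, in addition, $f\in\mathcal H_1(0,s)$ vanishes at one endpoint, the Poincaré inequality gives

$$
\lambda\|f\|^2\le\|f_x\|^2,\qquad \lambda:=\Big(\frac{\pi}{2s^*}\Big)^2. \tag{1}
$$

## 2. One-phase Stefan Problem

A liquid occupies $0<x<s(t)$, with $s(0)=s_0>0$, and borders a solid at the melting temperature $T_m$. With the physical constants set to one, as in [1], the temperature $T$ and the interface obey

$$
T_t=T_{xx},\qquad -T_x(0,t)=q_c(t),\qquad T(s(t),t)=T_m,\qquad \dot s(t)=-T_x(s(t),t), \tag{2}
$$

where the heat flux $q_c$ is the input.

## 3. Problem Statement

The measured output is

$$
y(t)=y^*+\frac H2\,\big(s(t)-s^*\big)^2, \tag{3}
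$$

with unknown $y^*$, $H<0$ and $s^*=\Theta^*>0$. The aim is to steer the interface to $s^*$.

The scheme of [1] adds to the control $U$ a probing flux, designed to superimpose $a\sin\omega t$ on the interface. The error variables are $\vartheta=s-s^*-a\sin\omega t$ and $u$, which is $T-T_m$ minus the probing temperature profile. The gradient and Hessian estimates are

$$
G=\frac2a\sin(\omega t)\,y,\qquad \hat H=-\frac{8}{a^2}\cos(2\omega t)\,y .
$$

For frozen $\vartheta$, their means over one period are $H\vartheta$ and $H$.

## 4. Control Design

For a gain $K<0$ and a filter pole $c>0$, the filtered ES law is

$$
\dot U=-cU-cK\Big(G+\hat H\int_0^{s}u\,dx\Big). \tag{4}
$$

From here on all variables are those of the average system, and we drop the subscript "av". With $\kappa:=KH>0$ and $\vartheta=s-s^*$, this system is

$$
u_t=u_{xx},\qquad 0<x<s(t), \tag{5}
$$

$$
-u_x(0,t)=U(t),\qquad u(s(t),t)=0, \tag{6}
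$$

$$
\dot\vartheta(t)=\dot s(t)=-u_x(s(t),t), \tag{7}
$$

$$
\dot U=-c\,(U+\kappa E),\qquad E(t):=\vartheta(t)+\int_0^{s(t)}u(x,t)\,dx. \tag{8}
$$

The sign of the feedback in (4) and (8) is that of the design [1, (40), (42)] and of the target system analyzed in [1]. The displayed filter equations [1, (43), (48)] carry the opposite sign. Section 6 shows that the estimate of [1, Theorem 1] holds with that sign too.

Solutions are classical and defined for all $t\ge0$. That is, $s$ and $U$ are $C^1$, the functions $u,u_x$ are continuous on $\{0\le x\le s(t),\ t\ge0\}$, and $u_t,u_{xx}$ are continuous on the part of this set with $t>0$. In particular, the initial data are compatible: (6) holds at $t=0$. No other condition is placed on $U(0)$.

## 5. Stability Analysis

The validity conditions assumed in [1] are $T>T_m$, $\dot s>0$ and $s_0<s<s^*$. We need only their consequence

$$
\dot s(t)\ge0,\qquad 0<s(t)\le s^*,\qquad \forall t\ge0. \tag{9}
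$$

It implies $\int_0^\infty\dot s\,dt\le|\vartheta(0)|\le s^*$. For $c,\kappa>0$, both roots of $z^2+cz+c\kappa$ have negative real part. Let $-\mu$ be the larger of the two real parts.

**Theorem 1.** *Let $c,\kappa>0$ and $0<n<2\min\{\lambda,\mu\}$. There is a constant $M$, depending only on $c,\kappa,s^*,n$, such that every classical solution of (5)–(8) satisfying (9) obeys*

$$
\|u(t)\|_{\mathcal H_1}^2+\vartheta(t)^2\le M\big(\|u(0)\|_{\mathcal H_1}^2+\vartheta(0)^2\big)e^{-nt},\qquad\forall t\ge0. \tag{10}
$$

***Proof.*** Write $\Phi(t)=\|u(t)\|_{\mathcal H_1}^2+\vartheta(t)^2$ and $\Psi=\Phi(0)+U(0)^2$. In the three steps below, $C$ denotes constants depending only on $c,\kappa,s^*,n$.

### Step 1: *Decay of the energy and the control*

By (5)–(7), $\dot E=\dot s+u_x(s,t)-u_x(0,t)=U$. Hence $(E,U)$ solves the linear ODE

$$
\dot E=U,\qquad \dot U=-cU-c\kappa E, \tag{11}
$$

whose characteristic polynomial is $z^2+cz+c\kappa$. Put $m=\mu+n/2$, so that $n<m<2\mu$. Since $|E(0)|\le|\vartheta(0)|+\sqrt{s^*}\,\|u(0)\|$, we get

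$$
E(t)^2+U(t)^2+\dot U(t)^2\le C\,\Psi e^{-mt}. \tag{12}
$$

### Step 2: *Decay of the heat flux*

Let $v=u_x+U$. Differentiating $u(s(t),t)=0$ gives $u_{xx}=u_t=-\dot s\,u_x=\dot s^2$ at $x=s(t)$. Therefore, for $t>0$,

$$
v_t=v_{xx}+\dot U,\qquad v(0,t)=0,\qquad v(s,t)=U-\dot s,\qquad v_x(s,t)=\dot s^2. \tag{13}
$$

One integration by parts yields

$$
\begin{aligned}
\frac{d}{dt}\|v\|^2
&=-2\|v_x\|^2+2\dot U\int_0^s v\,dx+2\dot s^2(U-\dot s)+\dot s\,(U-\dot s)^2\\
&=-2\|v_x\|^2+2\dot U\int_0^s v\,dx+\dot s\,(U^2-\dot s^2).
\end{aligned} \tag{14}
$$

(No extra regularity is needed. Since $u$ is smooth in the interior, one can compute on $[\varepsilon,s(t)-\varepsilon]$, integrate in time and let $\varepsilon\to0$. Only $v$ and $v_x$ occur in the result.)

By (1), $\|v_x\|^2\ge\lambda\|v\|^2$. By Young's inequality, $2\dot U\int_0^sv\,dx\le(2\lambda-n)\|v\|^2+s^*\dot U^2/(2\lambda-n)$. Discarding $-\dot s^3\le0$, we obtain

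$$
\frac{d}{dt}\|v\|^2+n\|v\|^2\le \dot s\,U^2+\frac{s^*}{2\lambda-n}\,\dot U^2. \tag{15}
$$

Together with (12), this gives

$$
\frac{d}{dt}\big(e^{nt}\|v\|^2\big)\le C\,\Psi\,\big(\dot s+e^{-(m-n)t}\big).
$$

The last factor has integral at most $s^*+1/(m-n)$ over $[0,\infty)$. Also $\|v(0)\|^2\le C\Psi$. Hence $\|v(t)\|^2\le C\Psi e^{-nt}$. The state is recovered from

$$
\|u_x\|\le\|v\|+\sqrt{s^*}\,|U|,\qquad \|u\|\le\lambda^{-1/2}\|u_x\|,\qquad |\vartheta|\le|E|+\sqrt{s^*}\,\|u\|,
$$

and so

$$
\Phi(t)\le C\big(\Phi(0)+U(0)^2\big)e^{-nt}. \tag{16}
$$

### Step 3: *Removal of the initial filter state*

It remains to show that $U(0)^2\le C\Phi(0)$. The $\mathcal H_1$ norm alone does not control the trace $U(0)=-u_x(0,0)$, so we use (9) once more.

For $p>0$, let $\phi(x)=\cosh(\sqrt p\,x)$. Then $\phi''=p\phi$, $\phi(0)=1$ and $\phi'(0)=0$. Integrating by parts twice and using (5)–(7),

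$$
\frac{d}{dt}\Big(e^{-pt}\int_0^{s}\phi\,u\,dx\Big)=e^{-pt}\big(U-\dot s\,\phi(s)\big). \tag{17}
$$

Integrate over $[0,\infty)$. The term at infinity vanishes by (16), so

$$
J:=\int_0^\infty e^{-pt}U\,dt=\int_0^\infty e^{-pt}\dot s\,\phi(s)\,dt-\int_0^{s_0}\phi(x)\,u(x,0)\,dx .
$$

By (9), $|J|\le\phi(s^*)\big(|\vartheta(0)|+\sqrt{s^*}\,\|u(0)\|\big)$. On the other hand, the Laplace transform of (11) gives $(p^2+cp+c\kappa)J=pU(0)-c\kappa E(0)$. Thus

$$
|pU(0)-c\kappa E(0)|\le(p^2+cp+c\kappa)\cosh(\sqrt p\,s^*)\big(|\vartheta(0)|+\sqrt{s^*}\,\|u(0)\|\big). \tag{18}
$$

Taking $p=1$ and recalling that $E(0)^2\le C\Phi(0)$, we get $U(0)^2\le C\Phi(0)$. Then (16) becomes (10). $\square$

**Remark 1 (decay rate).** If $c\ge2\kappa$, then $\mu\ge\kappa$. Indeed, $\mu=c/2$ for $c\le4\kappa$, and $\mu=\kappa+\mu^2/c$ for $c>4\kappa$. Every positive $n<\min\{\pi^2/(2s^{*2}),\,2\kappa\}$ is then admissible. This range includes the rate $\min\{1/(4s^{*2}),\,\kappa\}$ found in [1, (71)] for $c\to\infty$.

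## 6. The Unfiltered Law and the Opposite Sign

Two other versions of (8) occur in [1]. The first is the limit $c\to\infty$, which is the system that the proof in [1] analyzes. For it, Steps 1 and 2 alone suffice. The second is [1, (48)] read literally, which is (8) with $\kappa=-KH<0$.

**Corollary 1.** *Consider classical solutions of (5)–(7) satisfying (9).*

*(a) If $U=-\kappa E$ with $\kappa>0$, then (10) holds for every $0<n<2\min\{\lambda,\kappa\}$.*

*(b) Suppose that (8) holds with $c>0$ and $\kappa<0$, and let $r>0>-\nu$ be the roots of $z^2+cz+c\kappa$. Then $U=-\nu E$, and (10) holds for every $0<n<2\min\{\lambda,\nu\}$.*

*In both cases $M$ is independent of the solution.*

***Proof.*** (a) Here $\dot E=U=-\kappa E$, so (12) holds with $m=2\kappa$, and $\Psi\le C\Phi(0)$. Step 2 uses no property of the controller other than (12), so it gives (10).

(b) By (11), $E$, $U$ and $\dot U$ are $O(e^{rt})$. Inequality (15) does not depend on the control law. Integrating it and using $\int_0^\infty\dot s\,dt\le s^*$ gives $\|v\|=O(e^{rt})$, and hence $\|u\|=O(e^{rt})$. The derivation of (18) is therefore valid for every $p>r$.

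As $p\downarrow r$, the right-hand side of (18) tends to zero. Hence $rU(0)=c\kappa E(0)=-r\nu E(0)$. The initial point thus lies on the invariant line $U=-\nu E$ of (11), and part (a) applies with gain $\nu$. $\square$

Thus the estimate of [1, Theorem 1] also holds with the sign as printed. With that sign, however, the validity conditions can be met only if $U(0)=-\nu E(0)$. This is why we regard $\kappa>0$ as the intended reading.

## 7. Conclusions

For classical solutions whose interface is nondecreasing and does not pass the optimizer, exponential $\mathcal H_1$ stability of the average ES loop follows from three identities: the energy balance (11), the flux identity (14) and the weighted balance (17). The last is needed only to handle an arbitrary initial filter state. The proof involves no kernel equations, target system or inverse transformation, and it holds for every filter pole $c>0$. Like [1, Theorem 1], the result concerns the average system. The passage to the oscillatory closed loop, left open in [1], is not addressed here.
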